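# Deep Neural Networks Learn Pieces with Many Faces at Sublinear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the difficulty of learning a piecewise smooth function depends on the number of faces of its pieces. In the model of Imaizumi and Fukumizu, a piece is an intersection of $J$ sets with $\alpha$-smooth boundaries, and their error bound for deep neural networks (DNNs) grows like $J^2$. Describing the faces one by one costs $J$ times the metric entropy of one face. We show that the true cost is smaller by a power of $J$, in every dimension. In the plane and for $\alpha>2$, the correct factor is $J^{1-2/\alpha}$, until the pieces become as complex as convex sets. This determines the planar minimax rate jointly in $J$ and the sample size, up to logarithms, and a least squares DNN estimator attains it. Arithmetic constructions show that the planar law fails in every dimension above two. The exact exponent in those dimensions remains open.

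## 1. Introduction

Piecewise smooth functions are a standard setting for explaining the statistical advantage of DNNs. Imaizumi and Fukumizu [9] consider functions on $[0,1]^D$ that are $\beta$-smooth on each of $M$ pieces. Each piece is an intersection of $J$ sets with $\alpha$-smooth boundaries, which we call its *faces*. For $n$ observations, they bound the error of a DNN estimator by

$$
O\left(M^2J^2\max\left\{n^{-2\beta/(2\beta+D)},\,n^{-\alpha/(\alpha+D-1)}\right\}(\log n)^2\right).
$$

This is nearly optimal for fixed $J$. Related studies of approximation, regression and classification also keep the number of faces fixed [10, 12, 13, 17].

However, $J$ is the parameter that gives a piece its corners, and its effect is not obvious. If every face of a planar piece appeared as a single arc, then $J$ would add only a parametric term to the error. But a face can leave the boundary and return to it many times. At the other extreme, one can pay for all $J$ faces in full. General bounds for maxima and intersections do this, and for general classes one cannot do better [1, 6].

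This paper shows that the truth lies strictly between the two. For $D=2$ and $\alpha>2$, the minimax rate is

$$
\max\left\{n^{-\beta/(\beta+1)},\ \min\left\{J^{\frac{\alpha-2}{\alpha+1}}\,n^{-\frac{\alpha}{\alpha+1}},\ n^{-2/3}\right\}\right\}
$$

up to powers of $\log n$, uniformly in $J$. As $J$ grows from $1$ to $n^{1/3}$, the boundary term moves from the rate for one smooth curve to the rate for convex sets.

Our contributions are the following.

- We prove that most faces can be discarded at most locations. This gives smaller networks and a better error bound in every dimension (Theorem 1 and Table 1).
- We prove a lower bound that matches in the plane for all $\alpha$ and $J$. In every dimension it matches when $\alpha\le2$ or when $J$ is large (Theorem 2).
- We show that the planar exponent $1-2/\alpha$ is too small for $D\ge4$ and every $\alpha>2$, and for $D=3$ and $\alpha>14$ (Theorem 3).

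The proofs are given in the supplementary material.

| Element | Size |
|---|---|
| Layers | $O(\log n)$ |
| Parameters, up to logarithms | $\max\left\{n^{1/(\beta+1)},\ \min\{(nJ^{\alpha-2})^{1/(\alpha+1)},\ n^{1/3}\}\right\}$ |

*Table 1. An architecture that attains the minimax rate up to logarithms, for $D=2$ and $\alpha>2$.*

### 1.1. Notation

We write $I=[0,1]$, $[m]=\{1,\dots,m\}$, $t_+=\max\{t,0\}$ and $d=D-1$. The vector $x_{-i}$ is $x$ without its $i$-th coordinate, and $\mathcal N$ denotes a covering number.

Constants $c,C>0$ may change from line to line. They may depend on the fixed parameters of Section 2, but never on $n$, $J$ or an accuracy $\varepsilon$. We write $a\asymp b$ when $cb\le a\le Cb$.

## 2. Regression with Pieces of Many Faces

### 2.1. Regression Problem

Let $D\ge2$ and $n\ge3$. We observe independent pairs $(X_i,Y_i)$, $i\in[n]$, with

$$
Y_i=f^*(X_i)+\xi_i .
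$$

The noise $\xi_i\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $X_i$. The law $P_X$ of $X_i$ has a density on $I^D$ that is bounded above and away from zero. The risk of an estimator $\hat f$ is $\mathbb E\|\hat f-f^*\|^2_{L^2(P_X)}$.

### 2.2. Definition of the Function Class

Fix $\alpha,\beta>0$, $M\in\mathbb N$ and $K\ge1$. Let $H_K^\alpha$ be the Hölder ball of radius $K$ (Appendix A). A *basis piece* is a set

$$
\{x\in I^D:\ \pm x_i\ge h(x_{-i})\},\qquad i\in[D],\quad h\in H^\alpha_K(I^d).
$$

Let $\mathcal R_{\alpha,J}$ consist of the intersections of at most $J$ basis pieces, and put

$$
\mathcal F_{M,J,\alpha,\beta}=\Big\{\sum_{m\in[M]}f_m\mathbf 1_{R_m}:\ f_m\in H_K^\beta(I^D),\ R_m\in\mathcal R_{\alpha,J}\Big\}.
$$

This is the class of [9], with the Hölder radius made explicit. That paper also requires each basis piece to be the trace on $I^D$ of a smoothly embedded ball. Our upper bounds do not need this condition. Our lower bounds use epigraphs of $C^\infty$ functions with values in $[1/4,3/4]$, which satisfy it.

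Faces with the same coordinate and sign combine into a maximum. A piece is therefore described by at most $2D$ members of the class of *envelopes*

$$
\mathcal E_{\alpha,J}=\Big\{\max_{j\in[J]}h_j:\ h_j\in H_K^\alpha(I^d)\Big\}.
$$

## 3. Estimator with DNNs and Theoretical Analysis

### 3.1. Models by Deep Neural Networks

Let $\mathcal F_{NN}(S,B,L)$ be the class of ReLU networks with at most $L$ layers and at most $S$ nonzero parameters, each of absolute value at most $B$. The output layer is affine, and its value is clipped to $[-MK,MK]$.

### 3.2. Least Squares Estimator

Let $\hat f^L$ minimize $\sum_i(Y_i-f(X_i))^2$ over $\mathcal F_{NN}(S,B,L)$. With $\bar\alpha=\min\{\alpha,2\}$, define

$$
\psi_n(\theta)=\max\left\{n^{-\frac{2\beta}{2\beta+D}},\ \min\left\{\Big(\frac{J^\theta}{n}\Big)^{\frac{\alpha}{\alpha+d}},\ n^{-\frac{\bar\alpha}{\bar\alpha+d}}\right\}\right\},
\qquad
\theta_D=\frac{(D-1)(\alpha-2)_+}{(D-1)(\alpha-2)_++2}.
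$$

Paying for every face in full corresponds to $\theta=1$. We always have $\theta_D<1$, and $\theta_2=(1-2/\alpha)_+$.

**Theorem 1.** *There are constants $C_*,C$ such that, for all $n$ and $J$, the choice*

$$
S=\lceil C_*\,n\psi_n(\theta_D)(\log n)^{C_*}\rceil,\qquad B=C_*n^{C_*},\qquad L=\lceil C_*\log n\rceil
$$

*gives*

$$
\sup_{f^*\in\mathcal F_{M,J,\alpha,\beta}}\mathbb E\|\hat f^L-f^*\|^2_{L^2(P_X)}\le C\,\psi_n(\theta_D)(\log n)^{C}.
$$

The main step is a pruning result for envelopes. For $\varepsilon\in(0,1]$, put $\ell_\varepsilon=\log(e/\varepsilon)$ and

$$
N(\varepsilon)=\min\left\{J^{\theta_D}\varepsilon^{-d/\alpha},\ \varepsilon^{-d/\bar\alpha}\right\}.
$$

Let $r$ be the power of two in $(\varepsilon^{1/\alpha}/2,\varepsilon^{1/\alpha}]$. Divide $I^d$ into closed *grid cubes* of side $r$.

**Proposition 1.** *Let $h=\max_jh_j\in\mathcal E_{\alpha,J}$. One can select at most $CN(\varepsilon)\ell_\varepsilon^C$ pairs $(j,Q)$, with $j\in[J]$ and $Q$ a grid cube, so that for every $Q$ and every $x\in Q$,*

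$$
\max\{h_j(x):(j,Q)\text{ is selected}\}\ \ge\ h(x)-C\varepsilon .
$$

On a grid cube, each $h_j$ is a polynomial up to an error $C\varepsilon$. Each selected pair therefore costs a bounded number of parameters. Up to logarithms, an average cube needs at most $J^{\theta_D}$ of the $J$ faces. No transversality or separation between the faces is assumed.

## 4. Discussion: How Much Does a Face Cost?

### 4.1. Optimality of the DNN Estimator

**Theorem 2.** *For every $D\ge2$ and all $n$ and $J$,*

$$
\inf_{\hat f}\ \sup_{f^*\in\mathcal F_{M,J,\alpha,\beta}}\mathbb E\|\hat f-f^*\|^2_{L^2(P_X)}\ \ge\ c\,\psi_n(\theta_2).
$$

The two theorems match, up to logarithms, whenever $\psi_n(\theta_2)=\psi_n(\theta_D)$.

**Corollary 1.** *Suppose that $D=2$, or $\alpha\le2$, or $J\ge n^{(D-1)/(D+1)}$. Then, up to powers of $\log n$, the minimax rate is $\psi_n(\theta_2)$ and $\hat f^L$ attains it.*

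The proofs also give an entropy formula. It connects the order $\varepsilon^{-1/\alpha}$ for smooth functions [14] with the order $\varepsilon^{-1/2}$ for convex Lipschitz functions [2].

**Corollary 2.** *Let $d=1$, $\alpha>2$ and $1\le p\le\infty$. For all $J$ and $\varepsilon\le c$,*

$$
c\ \le\ \frac{\log\mathcal N(\varepsilon,\mathcal E_{\alpha,J},L^p)}{\min\{J^{1-2/\alpha}\varepsilon^{-1/\alpha},\ \varepsilon^{-1/2}\}}\ \le\ C\ell_\varepsilon^C .
$$

### 4.2. Failure of the Planar Law in Higher Dimensions

The exponent $\theta_2$ in Theorem 2 does not involve $D$, so one might expect it to be sharp in every dimension. To test this, call $\theta\ge0$ *admissible* if there is a constant $C$ such that

$$
\inf_{\hat f}\ \sup_{R\in\mathcal R_{\alpha,J}}\mathbb E\|\hat f-\mathbf 1_R\|^2_{L^2(P_X)}\le C\Big(\frac{J^\theta}{n}\Big)^{\frac{\alpha}{\alpha+d}}(\log n)^C\quad\text{for all }n,J. \tag{1}
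$$

Let $\vartheta(\alpha,D)$ be the infimum of the admissible exponents. Theorem 1 with a large $\beta$, together with the proof of Theorem 2, gives $\theta_2\le\vartheta(\alpha,D)\le\theta_D$.

**Theorem 3.**

*(i) If $D\ge4$ and $\alpha>2$, then*

$$
\vartheta(\alpha,D)\ \ge\ \Big(1-\frac2\alpha\Big)\Big(1+\frac{D-3}{(D-2)(\alpha D-2)}\Big).
$$

*(ii) If $D=3$ and $\alpha>14$, then $\vartheta(\alpha,3)>1-2/\alpha$.*

*Consequently, $\vartheta(\alpha,D)=(1-2/\alpha)_+$ holds for all $\alpha$ if and only if $D=2$.*

### 4.3. Interpretation and Related Studies

The planar exponent has the following informal explanation. Two faces that alternate several times in a window of length $\rho$ must agree there up to order $\rho^\alpha$. Many such faces form a nearly convex perturbation of size $\rho^\alpha$, and at accuracy $\varepsilon$ this shows only $(\rho^\alpha/\varepsilon)^{1/2}$ arcs. Hence all $J$ faces can return in every window only if $\rho^\alpha$ is at least of order $J^2\varepsilon$. The number of arcs is then at most of order $J/\rho=J^{1-2/\alpha}\varepsilon^{-1/\alpha}$.

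In higher dimensions, a face can return along a curve, and many such curves can cross. Theorem 3 arranges the curves so that they pass exactly through common points while each keeps its own part of the boundary there.

Several ingredients come from earlier work.

- Lemma 1 is a form of Dudley's argument for convex sets [7]. It accounts for the case $\alpha\le2$ and for the ceiling $n^{-2/(D+1)}$, which is the known rate for convex sets [4, 15].
- Limiting alternations between functions is the principle behind Davenport–Schinzel bounds for envelopes [20]. Those bounds restrict the number of crossings, whereas Hölder functions can cross infinitely often. We use instead a discrete Remez inequality in the spirit of Yomdin [26], applied at a sequence of scales.
- The use of many rational directions in Theorem 3(i) is inspired by Jarník's polygons [11]. Theorem 3(ii) uses Ruzsa's sets without power differences [18].
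- Both constructions are related to the minimal distance problem for points and lines [5], to which sets of Ruzsa's type have been applied in [8].

## 5. Conclusion

A piece with $J$ smooth faces is cheaper to learn than $J$ unrelated boundaries, and a least squares DNN estimator benefits from this without being told where the faces meet. In the plane, we have determined the minimax rate for every $J$ up to logarithms. For $D\ge3$ and $\alpha>2$, we have not determined $\vartheta(\alpha,D)$. It lies in $[\theta_2,\theta_D]$, and Theorem 3 shows that arithmetic configurations can push it above $\theta_2$.

# Supplementary Material

## A. Additional Definitions and Cited Results

Let $k=\lceil\alpha\rceil-1$. A function belongs to $H_K^\alpha$ if its derivatives of order at most $k$ are bounded by $K$, and those of order $k$ are $(\alpha-k)$-Hölder with constant $K$. For integer $\alpha$ this convention is slightly wider than that of [9]. Our lower bounds hold under both conventions.

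We use the following results. In (F1) and (F2), $P$ is a nonzero polynomial on $\mathbb R^d$ of degree at most $k$, where $k\ge1$, and $\|P\|=\max_{I^d}|P|$.

- **(F1)** The set $\{x\in I^d:|P(x)|\le t^k\|P\|\}$ has volume at most $4dt$ [3].
- **(F2)** The points of $I^d$ within distance $t$ of $\{P=0\}$ have volume at most $Ct$ [24].
- **(F3)** A semialgebraic family of sets has finite VC dimension. If a set system on a finite ground set has VC dimension at most $v$, then some subset of size at most $C(v)$ meets every member that contains at least half of the ground set. This is the Haussler–Welzl net theorem; see [16, Chapter 10].
- **(F4)** The product of two bounded numbers can be computed within $\varepsilon$ by a ReLU network with bounded parameters and with depth and size at most $C\ell_\varepsilon$ [25, Proposition 3].
- **(F5)** If $|f^*|\le MK$ and $B\ge1$, then [19, Lemma 4] and the covering bound [22, Lemma 3] give

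$$
\mathbb E\|\hat f^L-f^*\|_{L^2(P_X)}^2\le C\inf_{f\in\mathcal F_{NN}(S,B,L)}\|f-f^*\|_{L^2(P_X)}^2+\frac{CSL\log(nSBL)}{n}.
$$

We also use the lemmas of Assouad, Fano and Varshamov–Gilbert [23, Chapter 2].

## B. Proof of Theorem 1

### B.1. Prune the faces

The first lemma handles functions that are close to each other in $C^2$.

**Lemma 1.** *Let $U$ be a cube of side $\rho$, let $\mathcal G$ be a finite family of functions on $U$, and let $g_0$ be a further function. Suppose that for each $g\in\mathcal G$, the gradient of $g-g_0$ is bounded by $\lambda\rho$ and is $\lambda$-Lipschitz. Then $U$ can be partitioned into at most $C(1+\rho\sqrt{\lambda/\varepsilon})^d$ sets of diameter at most $\sqrt{\varepsilon/\lambda}$, on each of which one member of $\mathcal G$ is within $\varepsilon$ of $\max\mathcal G$.*

*Proof.* Replace each $g$ by $g-g_0+\lambda|x-x_U|^2$, where $x_U$ is the center of $U$. Differences between members do not change. Each member is now $\lambda$-strongly convex, with gradient bounded by $C\lambda\rho$.

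Let $G=\max\mathcal G$. For each $x$, choose $g_x\in\mathcal G$ with $g_x(x)=G(x)$, and put $v(x)=\nabla g_x(x)$. Then

$$
g_x(y)\ge G(x)+v(x)\cdot(y-x)+\tfrac\lambda2|y-x|^2,
$$

$$
G(x)\ge G(y)+v(y)\cdot(x-y)+\tfrac\lambda2|y-x|^2 .
$$

Adding these inequalities gives

$$
G(y)-g_x(y)+\lambda|y-x|^2\le (v(y)-v(x))\cdot(y-x).
$$

If $|v(y)-v(x)|\le\sqrt{\lambda\varepsilon}$, it follows that $|y-x|\le\sqrt{\varepsilon/\lambda}$ and $G(y)-g_x(y)\le\varepsilon$. Partition the range of $v$ into cubes of diameter $\sqrt{\lambda\varepsilon}$ and take preimages. ∎

The second lemma will show that faces which appear often fall into few families of this kind.

**Lemma 2.** *Let $k\ge1$. There is an integer $C_0=C_0(d,k)$ with the following property. Divide $I^d$ into $A^d$ equal closed cubes, where $A\ge2$. Every collection of more than $C_0A^{d-1}$ of these cubes contains a subcollection of size at most $C_0$ such that each nonzero polynomial $P$ of degree at most $k$ satisfies $|P|>A^{-k}\|P\|$ throughout some cube of the subcollection.*

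We call such a subcollection a *certificate*.

*Proof.* Put $t=A^{-k}\|P\|$. A cube that meets $\{|P|\le t\}$ either lies inside this set or meets the zero set of one of the nonzero polynomials $P\pm t$. By (F1) and (F2), at most $CA^{d-1}$ cubes do so. If $C_0$ is large, then $|P|>t$ throughout at least half of the cubes in the collection.

The sets $\{z:|P(x)|>t\text{ for all }x\in z+[0,u]^d\}$, indexed by $(P,t,u)$, form a semialgebraic family that depends only on $d$ and $k$. Apply (F3) to the lower corners of the cubes, and enlarge $C_0$ if needed. ∎

**Proof of Proposition 1.** In each use of Lemma 1 below, the resulting sets have diameter at most $Cr$. Each set therefore meets at most $C$ grid cubes. We select the function assigned to the set together with each of these cubes.

*Step 1: bounds that do not involve $J$.* Suppose $\alpha\le2$. Extend the $h_j$ to $\mathbb R^d$ and convolve them with an even mollifier of width $r$. This changes them by at most $C\varepsilon$, and their first and second derivatives become at most $Cr^{\alpha-2}$. Lemma 1 with $\rho=1$ and $\lambda=Cr^{\alpha-2}$ selects at most $Cr^{-d}$ pairs, as required.

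From now on let $\alpha>2$. Lemma 1 with $\rho=1$ and $\lambda=C$ selects at most $C\varepsilon^{-d/2}$ pairs. It remains to prove the bound $CJ^{\theta_D}r^{-d}\ell_\varepsilon^C$. Put

$$
\zeta=\frac{d(\alpha-2)}2,\qquad W=J^{1/(\zeta+1)},\qquad\text{so that}\quad W^\zeta=\frac JW=J^{\theta_D}.
$$

If $Wr>1$, then $\varepsilon^{-d/2}\le r^{-d-\zeta}\le J^{\theta_D}r^{-d}$, and we are done. Assume $Wr\le1$.

*Step 2: the recursion.* Let $\rho_0$ be the power of two with $W/2<\rho_0/r\le W$. We use dyadic scales $\rho_{i+1}=\rho_i/A_i$ ending at $\rho_{i_*}=r$. The ratios $A_i\ge2$ are chosen in Step 4.

Call $j$ *active* in a cube if $h_j=h$ at some point of it. At level $0$, every pair $(j,U)$ with $U$ a dyadic cube of side $\rho_0$ is *live*. Given a live pair $(j,U)$ at level $i<i_*$, divide $U$ into $A_i^d$ subcubes.

- If $j$ is active in at most $C_0A_i^{d-1}$ subcubes, its pairs with those subcubes are live at level $i+1$.
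- Otherwise we *retire* $(j,U)$. We choose a certificate among the subcubes in which $j$ is active, using Lemma 2 rescaled to $U$.

At level $i_*$ we select all live pairs.

*Step 3: the retired pairs.* Fix a cube $U$ at level $i$, and group its retired indices by their certificates. There are at most $A_i^{dC_0}$ groups.

Let $j,j'$ lie in one group, and put $g=h_j-h_{j'}$. Both indices are active in every cube of the certificate. In each such cube, $g$ takes a nonnegative and a nonpositive value, so it has a zero.

Let $P$ be the Taylor polynomial of $g$ of degree $k$ at the center of $U$. On $U$ we have $|\partial^a(g-P)|\le C\rho_i^{\alpha-|a|}$ for $|a|\le2$. In particular, $|P|\le C\rho_i^\alpha$ at some point of every cube of the certificate. Lemma 2 gives $\max_U|P|\le CA_i^k\rho_i^\alpha$. By the equivalence of norms on polynomials,

$$
|\nabla g|\le CA_i^k\rho_i^{\alpha-1},\qquad \|\nabla^2g\|\le CA_i^k\rho_i^{\alpha-2}\qquad\text{on }U.
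$$

Apply Lemma 1 to each group, with $g_0$ one of its members and $\lambda=CA_i^k\rho_i^{\alpha-2}\ge r^{\alpha-2}$. Over all cubes and groups at level $i$, this selects at most

$$
\rho_i^{-d}\cdot A_i^{dC_0}\cdot CA_i^{kd/2}(\rho_i/r)^{\alpha d/2}
=CA_i^{C_1}r^{-d}(\rho_i/r)^{\zeta} \tag{2}
$$

pairs, where $C_1=dC_0+kd/2$.

The selection has the required accuracy. Indeed, let $x\in Q$ and $h_j(x)=h(x)$, and follow the dyadic ancestors of $Q$. Either $(j,Q)$ is live at the last level, or $j$ is retired in an ancestor. In the second case, the maximum of its group equals $h$ at $x$, so Lemma 1 supplies a selected function within $\varepsilon$ of $h(x)$.

*Step 4: the count.* Put $b_i=\log_2(\rho_0/\rho_i)$ and $\kappa=\zeta/(2C_1)$, and choose

$$
A_i=\min\{2^{1+\lfloor\kappa b_i\rfloor},\ \rho_i/r\}.
$$

Then (2) is at most $Cr^{-d}W^\zeta2^{-\zeta b_i/2}$. Since $b_i\ge i$, these bounds sum to at most $CJ^{\theta_D}r^{-d}$.

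Except at the last step, $b_{i+1}\ge\max\{b_i+1,(1+\kappa)b_i\}$. Hence $i_*\le C+C\log(1+\log W)$. The number of live pairs at the last level is at most

$$
J\rho_0^{-d}\prod_{i<i_*}C_0A_i^{d-1}=C_0^{i_*}\,Jr^{-d}\,\frac r{\rho_0}\le C(1+\log W)^CJ^{\theta_D}r^{-d}.
$$

Since $W\le1/r$, the proof is complete. ∎

### B.2. Approximate piecewise smooth functions by DNNs

For a selected pair $(j,Q)$, let $P_{j,Q}$ be the Taylor polynomial of $h_j$ of degree $k$ at the center $x_Q$ of $Q$. Its coefficients are bounded, and $|P_{j,Q}(x)-h_j(x)|\le C|x-x_Q|^\alpha$ on $I^d$. Let $\Delta_Q$ be the $\ell^1$ distance to $Q$, which is a sum of $2d$ ReLU units. For a large constant $C'$, the function

$$
u_{j,Q}=P_{j,Q}-C'\Delta_Q/r
$$

is at most $h+C\varepsilon$ on $I^d$ and at least $h_j-C\varepsilon$ on $Q$. By Proposition 1, the maximum of the $u_{j,Q}$ is uniformly within $C\varepsilon$ of $h$.

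Compute the monomials of degree at most $k$ within $C\varepsilon$ by (F4). Form the $u_{j,Q}$, and take their maximum by a binary tree, using $\max\{a,b\}=b+(a-b)_+$. Values are passed between layers by $t=t_+-(-t)_+$. The resulting network $\tilde h$ satisfies $\|\tilde h-h\|_\infty\le C\varepsilon$. It has depth at most $C\ell_\varepsilon$ and at most $CN(\varepsilon)\ell_\varepsilon^C$ parameters, each of size at most $C\varepsilon^{-C}$.

A piece $R$ is defined by at most $2D$ inequalities $\pm x_i\ge h(x_{-i})$ with $h\in\mathcal E_{\alpha,J}$. Take the minimum, over these inequalities, of

$$
\min\{1,\ \varepsilon^{-1}(\pm x_i-\tilde h(x_{-i}))_+\}.
$$

This network has values in $[0,1]$ and equals $\mathbf 1_R$ outside a set of volume $C\varepsilon$.

The Taylor construction also applies to a single $\beta$-smooth function of $D$ variables, with no pruning. It approximates each $f_m$ uniformly within $C\sqrt\varepsilon$, using at most $C\varepsilon^{-D/(2\beta)}\ell_\varepsilon^C$ parameters.

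Multiply by (F4), sum over $m$, and clip. We obtain a network $f$ with $\|f-f^*\|^2_{L^2(P_X)}\le C\varepsilon$. Its depth is at most $C\ell_\varepsilon$, its parameters have size at most $C\varepsilon^{-C}$, and their number is at most

$$
C\big(N(\varepsilon)+\varepsilon^{-D/(2\beta)}\big)\ell_\varepsilon^C .
$$

### B.3. Combine the results

Take $\varepsilon=\psi_n(\theta_D)\in[1/n,1]$. The definition of $\psi_n$ gives $N(\varepsilon)\le n\varepsilon$ and $\varepsilon^{-D/(2\beta)}\le n\varepsilon$. For large $C_*$, the network above belongs to $\mathcal F_{NN}(S,B,L)$. Theorem 1 now follows from (F5). ∎

## C. Proofs of Theorem 2 and Corollary 2

The lower bounds $cn^{-2\beta/(2\beta+D)}$ for smooth functions [21] and $cn^{-\alpha/(\alpha+d)}$ for one smooth boundary [15] are classical. They prove Theorem 2 when $\alpha\le2$, and also when

$$
q=\big\lfloor\min\{J^{1/d}/3,\ n^{1/(d+2)}\}\big\rfloor
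$$

is bounded by a constant. Assume therefore that $\alpha>2$ and that $q$ is large.

Fix a smooth nondecreasing function $\Gamma$ with $\Gamma(t)=0$ for $t\le-1$ and $\Gamma(t)=1+t$ for $t\ge-1/2$. To each $z\in q^{-1}\mathbb Z^d$ attach the cap $\Gamma(-|x-z|^2)$. Caps whose centers are congruent modulo $3\mathbb Z^d$ have disjoint supports. The maximum of any set of such caps is therefore their sum, which has bounded derivatives of every order. There are $(3q)^d\le J$ congruence classes. Thus the maximum of an arbitrary set of caps is a maximum of $J$ smooth functions with bounded Hölder norms.

Let $\Lambda\ge1$, and let $U_z$ be the cube of side $1/q$ centered at $z$. Call $z$ *optional* if $z\in2q^{-1}\mathbb Z^d$ and $U_z\subset[0,\Lambda]^d$. There are $N\asymp(\Lambda q)^d$ optional points. For $\omega\in\{0,1\}^N$, let $Z_\omega$ be the lattice $q^{-1}\mathbb Z^d$ without the optional points that have $\omega_z=0$. The maximum of the corresponding caps is

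$$
g_\omega(x)=1-\operatorname{dist}(x,Z_\omega)^2 .
$$

On $U_z$, the nearest lattice point is $z$. A second nearest one is a neighbor of $z$ along a coordinate axis, and this neighbor is not optional when $z$ is. Hence changing $\omega_z$ changes $g_\omega$ only on $U_z$, by the amount $q^{-2}-2q^{-1}|x-z|_\infty$. Its integral is a constant multiple of $q^{-d-2}$.

For a small constant $c_0>0$, put

$$
h_\omega(x)=\tfrac12+c_0\Lambda^{-\alpha}g_\omega(\Lambda x)\in\mathcal E_{\alpha,J},\qquad f_\omega=\mathbf 1\{x_D\ge h_\omega(x_{-D})\}.
$$

Then

$$
\|f_\omega-f_{\omega'}\|_{L^2}^2=\|h_\omega-h_{\omega'}\|_{L^1}\asymp\Lambda^{-\alpha-d}q^{-d-2}\,\#\{z:\omega_z\ne\omega_z'\}. \tag{3}
$$

Choose $\Lambda=(nq^{-d-2})^{1/(\alpha+d)}\ge1$. Each coordinate then contributes order $1/n$ to (3), so neighboring hypotheses have bounded Kullback–Leibler divergence. Assouad's lemma bounds the minimax risk below by

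$$
\frac{cN}{n}\asymp\Big(\frac{q^{d(1-2/\alpha)}}{n}\Big)^{\frac\alpha{\alpha+d}}\asymp\min\Big\{\Big(\frac{J^{\theta_2}}n\Big)^{\frac\alpha{\alpha+d}},\ n^{-\frac2{d+2}}\Big\}.
$$

This proves Theorem 2. ∎

For the upper bound in Corollary 2, round the coefficients of each $P_{j,Q}$ to multiples of $\varepsilon$. An envelope is then described within $C\varepsilon$ by at most $CN(\varepsilon)\ell_\varepsilon^C$ pairs of a cube and a polynomial. Each pair has at most $C\varepsilon^{-C}$ possible values.

For the lower bound, take $q=\lfloor\min\{J/3,\varepsilon^{-1/2}\}\rfloor$. If $q$ is bounded, use the entropy of a Hölder ball [14]. Otherwise take $\Lambda=(q^2\varepsilon)^{-1/\alpha}$. By (3) and the Varshamov–Gilbert lemma, there are $e^{cN}$ envelopes at mutual $L^1$ distance at least $c\varepsilon$, where $N\asymp q^{1-2/\alpha}\varepsilon^{-1/\alpha}$. Rescaling $\varepsilon$ by constants completes the proof. ∎

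## D. Proof of Theorem 3

Throughout this section, $\alpha>2$ and $\theta$ is an admissible exponent. Constants may depend on $\theta$.

### D.1. From risk bounds to packing bounds

**Lemma 3.** *Suppose that $\mathcal E_{\alpha,J}$ contains $e^{H}$ functions with values in $[0,1]$ at mutual $L^1$ distance at least $\varepsilon\in(0,1]$. Then $H\le CJ^\theta\varepsilon^{-d/\alpha}\log^C(eJ/\varepsilon)$.*

*Proof.* Let $f$ be uniformly distributed on the indicators of the epigraphs of these functions. Write $u_n$ for the right side of (1).

Let $\hat f_i$ be an estimator based on the first $i$ observations. Compare the conditional law of $Y_{i+1}$ with $N(\hat f_i(X_{i+1}),\sigma^2)$. By the chain rule, the mutual information between $f$ and the $n$ observations is at most

$$
\frac1{2\sigma^2}\sum_{i<n}\mathbb E\|\hat f_i-f\|^2_{L^2(P_X)} .
$$

By (1), and since $\alpha/(\alpha+d)<1$, the $\hat f_i$ can be chosen so that this is at most $C+Cnu_n$.

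Choose $n\le CJ^\theta\varepsilon^{-1-d/\alpha}\log^C(eJ/\varepsilon)$ such that $u_n\le c\varepsilon$, with $c$ small. By Markov's inequality, the candidate nearest to $\hat f_n$ equals $f$ with probability at least $1/2$. Fano's lemma gives $H\le C+Cn\varepsilon$. ∎

### D.2. Envelopes from points and curves

A *curve* $\gamma$ will be one of two things.

- It is a line in $\mathbb R^d$ that meets $I^d$. Then $w_\gamma(x)$ denotes $x$ minus its nearest point on $\gamma$.
- For $d=2$, it is the graph over $[-5,6]$ of a quartic $P$ with $|P-\frac12|,|P'|,|P''|\le1/100$ there. Then $w_\gamma(x)$ denotes the signed distance to $\gamma$, positive above the graph.

In both cases $|w_\gamma|$ is the distance to $\gamma$. The derivatives of $w_\gamma$ of each order are bounded on $I^d$, uniformly in $\gamma$.

Let $s>0$ be small, let $0<\delta\le s/10$, and let $Z\subset[1/4,3/4]^d$ be finite. A *ridge* is a pair $(\gamma,y)$, where $y$ is a value of $w_\gamma$ with $|y|\le s$. Its function is

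$$
g_{\gamma,y}=|w_\gamma|^2-2|w_\gamma-y|^2=2|y|^2-|w_\gamma-2y|^2 .
$$

For each $z\in Z\cap\gamma$, the ridge has a *contact*: the point at which $w_\gamma=y$ and whose nearest point on $\gamma$ is $z$. Contacts of different ridges count as different contacts, even when they coincide.

**Lemma 4.** *Consider $J$ ridges and a choice of $N\ge8$ of their contacts. Suppose that:*

*(a) for each $z\in Z$, each curve either contains $z$ or has distance at least $10s$ from $z$;*

*(b) each chosen contact has distance at least $10\delta$ from every other contact, chosen or not;*

*(c) chosen contacts of the same ridge have first coordinates at least $c\delta^{2/\alpha}$ apart.*

*Then $N(N\delta^{d+2})^{d/\alpha}\le CJ^\theta\log^C(eJ/\delta)$.*

*Proof.* Let $z\in Z$ and $|x-z|\le2s$. If $z\notin\gamma$, then $|w_\gamma(x)|\ge8s$, so

$$
g_{\gamma,y}(x)\le-34s^2. \tag{4}
$$

If $z\in\gamma$ and $x^\circ$ is the corresponding contact, we claim that

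$$
\tfrac12|x-x^\circ|^2\ \le\ |x-z|^2-g_{\gamma,y}(x)\ \le\ 3|x-x^\circ|^2. \tag{5}
$$

Parametrize $\gamma$ by arc length with $\gamma(0)=z$, and let $\gamma(t)$ be the point nearest to $x$. For $|t'|\le Cs$, the function $t'\mapsto|x-\gamma(t')|^2$ has second derivative $2+O(s)$, and its minimum is at $t$. Hence

$$
|x-z|^2-|w_\gamma(x)|^2=(1+O(s))t^2.
$$

In this neighborhood, the derivative of the map $(t,w_\gamma)\mapsto x$ is within $O(s)$ of a fixed isometry. Hence

$$
|x-x^\circ|^2=(1+O(s))\big(t^2+|w_\gamma(x)-y|^2\big).
$$

These two identities prove (5).

On the ball of radius $\delta$ around a chosen contact, its own ridge function is at least $|x-z|^2-3\delta^2$. By (4), (5) and (b), every other ridge function is at most $|x-z|^2-40\delta^2$ there.

To the $i$-th chosen contact attach a smooth bump in the variable $x_1$, with values in $[0,\delta^2]$ and width a small multiple of $\delta^{2/\alpha}$. Since $\alpha>2$ and $\delta$ is small, the bump can be taken equal to $\delta^2$ on the ball just considered. For $\omega\in\{0,1\}^N$, add this bump to the function of its ridge when $\omega_i=1$. By (c), the bumps on one ridge have disjoint supports, so all the modified functions have bounded $\alpha$-Hölder norm.

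Let $g_\omega$ be the maximum of the modified functions. For a small constant $c_0$, the function $\frac12+c_0g_\omega$ belongs to $\mathcal E_{\alpha,J}$, and its faces take values in $[1/4,3/4]$. On the $i$-th ball, $g_\omega$ is a fixed function plus $\delta^2\omega_i$, and the balls are disjoint. The Varshamov–Gilbert lemma gives $e^{cN}$ envelopes at mutual $L^1$ distance at least $cN\delta^{d+2}$. Apply Lemma 3. ∎

### D.3. Proof of (i): lines with rational directions

Here $d\ge3$. Let $q$ be a large integer.

*Step 1: directions.* Consider vectors $v=(p,a)$, where $p\in[q,2q]$ is prime and $a\in\{0,\dots,p-1\}^{d-1}$. Call $v$ *good* if

$$
\operatorname{dist}_\infty(ta/p,\ \mathbb Z^{d-1})\ge\tfrac16q^{-1/(d-1)}\qquad\text{for }t=1,\dots,p-1 .
$$

Multiplication by $t$ permutes the residues modulo $p$. For large $q$, each $t$ therefore excludes at most $(p/2)^{d-1}/q$ vectors $a$. At least half of the vectors $a$ remain for each $p$. If $\pi_q$ is the number of primes in $[q,2q]$, the number of good vectors is

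$$
V\asymp\pi_q\,q^{d-1}\asymp q^d/\log q .
$$

A lattice point $(t,z')$ has distance at least $|z'-ta/p|/\sqrt d$ from $\mathbb Rv$. For good $v$, lattice points off this line thus have distance at least $q^{-1/(d-1)}/(6\sqrt d)$ from it. Lattice points on the line satisfy $p\mid t$.

*Step 2: scales.* For a lattice spacing $\tau$, put

$$
s=\frac{\tau q^{-1/(d-1)}}{60\sqrt d},\qquad\delta=\frac sV,\qquad T=\frac{q\tau}{\delta}\asymp\frac{q^{d^2/(d-1)}}{\log q}.
$$

The number $T$ does not depend on $\tau$. Choose $\tau$ so that $\delta=T^{-\alpha/(\alpha-2)}$. Then $q\tau=\delta^{2/\alpha}$.

*Step 3: offsets.* For good $v$, let $E_v$ be the set of points of the ball $B(0,s)$ within distance $\delta$ of $v^\perp$. Then $\sum_v|E_v|\asymp s^d$. For distinct good vectors $v=(p,a)$ and $v'=(p',a')$,

$$
|E_v\cap E_{v'}|\le\frac{C\delta^2s^{d-2}}{|a/p-a'/p'|},\qquad |a/p-a'/p'|\ge\frac1{4q^2}.
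$$

Fix $v$ and $p'$. The sum of $|a/p-a'/p'|^{-1}$ over $a'$ is at most $Cq^2+Cq^{d-1}\le Cq^{d-1}$. The first term accounts for the boundedly many nearest grid points. The second follows from the local integrability of $1/|u|$ in $\mathbb R^{d-1}$.

Summing over $p'$ and $v$, and including the diagonal, gives $\sum_{v,v'}|E_v\cap E_{v'}|\le Cs^d$. By the Cauchy–Schwarz inequality, $|\bigcup_vE_v|\ge cs^d$.

Let $\mathcal Y$ be a maximal $10\delta$-separated subset of $B(0,s)\cap\bigcup_vv^\perp$. The balls of radius $11\delta$ around its points cover $\bigcup_vE_v$, so $|\mathcal Y|\asymp V^d$. For each $y\in\mathcal Y$, fix a good vector $v(y)\perp y$.

*Step 4: ridges.* Let $Z=\tau\mathbb Z^d\cap[1/4,3/4]^d$. Use all ridges $(\gamma,y)$ in which $y\in\mathcal Y$ and $\gamma$ is a line of direction $v(y)$ through a point of $Z$. Their contacts are the points $z+y$, each occurring once, and we choose all of them. Conditions (a) and (c) follow from Steps 1 and 2. Condition (b) follows from the separation of $\mathcal Y$ and of $Z$.

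Parallel lines are at least $10s$ apart, so

$$
J\le CV^ds^{-(d-1)}=CV\delta^{-(d-1)}\le Cq^{d(\alpha D-2)/(\alpha-2)} .
$$

Also $N\delta^d\asymp(s/\tau)^d\asymp q^{-d/(d-1)}$. Therefore

$$
N(N\delta^{d+2})^{d/\alpha}=(N\delta^d)^{1+d/\alpha}\,T^d=q^{\frac d{d-1}\left(d^2-1-\frac d\alpha\right)-o(1)} .
$$

Letting $q\to\infty$ in Lemma 4 gives

$$
\theta\ \ge\ \frac{(\alpha-2)(d^2-1-d/\alpha)}{(d-1)(\alpha D-2)}=\Big(1-\frac2\alpha\Big)\Big(1+\frac{D-3}{(D-2)(\alpha D-2)}\Big).
$$

This proves (i). ∎

### D.4. Proof of (ii): quartic curves

Here $d=2$ and $\alpha>14$. For a large integer $m$, put

$$
T=7^m,\qquad l=\lceil(1-14/\alpha)m\rceil,\qquad q=7^l,\qquad\nu=(3/7)^l .
$$

Then $T/q\asymp T^{14/\alpha}$.

*Step 1: slopes.* Let $\mathcal A$ be the set of nonnegative integers whose base-7 digits in positions $0,3,\dots,3(l-1)$ lie in $\{0,2,4\}$. It has period $q^3$ and density $\nu$. Moreover,

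$$
v\in\mathcal A\ \text{ and }\ v+j^3\in\mathcal A\quad\Longrightarrow\quad q\mid j. \tag{6}
$$

Indeed, suppose that $j=7^ij'$ with $i<l$ and $7\nmid j'$. Adding $j^3$ changes the digit in position $3i$ by $j'^3\equiv\pm1\pmod7$. This takes the digit out of $\{0,2,4\}$.

*Step 2: curves.* In coordinates $(t,u)$, consider the curves

$$
u=u_0+4v_0(t-t_0)+(t-t_0)^4,\qquad t_0\in[q],\quad u_0\in[T^4],\quad v_0\in\mathcal A\cap[T^3].
$$

There are $q\nu T^7$ of them. On each curve, *mark* the $T/q$ points with $t\in[T]$ and $t\equiv t_0\pmod q$. These points lie in $[T]\times[6T^4]$.

No other curve passes through a marked point with the same slope. The slope there is $4v$, where $v=v_0+(t-t_0)^3\in\mathcal A$. If the curve with parameters $(t_0',u_0',v_0')$ has the same slope, then $v_0'+(t-t_0')^3=v$. By (6), $t_0'\equiv t\pmod q$. Hence $t_0'=t_0$, and then $v_0'=v_0$ and $u_0'=u_0$.

*Step 3: ridges.* Apply the map

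$$
(t,u)\mapsto\Big(\frac12+\frac t{8T},\ \frac12+\frac{c_1u}{T^4}\Big).
$$

For a small absolute constant $c_1$, the images are curves in the sense of D.2. Let $Z$ be the image of $[T]\times[6T^4]$, and put $s=c_1T^{-4}/20$. The original curves have integer height at integer $t$, so (a) holds.

Put $\delta=c_2T^{-7}$. Use all ridges $(\gamma,y)$ with $y\in10\delta\mathbb Z\cap[s/2,s]$, and choose the contacts at the marked points of their own curves.

At a point of $Z$, different slopes give unit normals at least $cT^{-3}$ apart. Their contacts are then at least $csT^{-3}$ apart, which exceeds $10\delta$ when $c_2$ is small. Contacts belonging to different points of $Z$ are at least $18s$ apart. Together with Step 2 and the spacing of the values $y$, this proves (b).

Chosen contacts on one ridge have first coordinates at least $q/(8T)-2s\ge c\delta^{2/\alpha}$ apart. This proves (c).

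*Step 4: the count.* Each curve carries order $T^3$ ridges, so

$$
J\asymp q\nu T^{10},\qquad N=JT/q\asymp\nu T^{11}.
$$

It follows that

$$
\frac{N(N\delta^4)^{2/\alpha}}{J^{1-2/\alpha}}\asymp\frac Tq\,\big(q\nu^2T^{-7}\big)^{2/\alpha}\asymp(q\nu^2)^{2/\alpha}=(9/7)^{2l/\alpha}.
$$

Since $l\ge(1-14/\alpha)m$ and $J\le CT^{11}$, the right side is at least a constant times a positive power of $J$, and this power depends only on $\alpha$. Letting $m\to\infty$ in Lemma 4 shows that every admissible $\theta$ exceeds $1-2/\alpha$ by at least that power. This proves (ii). ∎
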